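\documentclass[preprint,amsmath,amssymb,prl]{revtex4}
\begin{document}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\re}{\mathrm{Re}\,}
\newcommand{\im}{\mathrm{Im}\,}
\newcommand{\refeqn}[1]{Eqn.~(\ref{#1})}

\title{A sum of squares proof of pinwheel stabilization in the amplitude
equations of coupled cortical maps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the result of Reichl, L\"owel and Wolf that hexagonal
ocular dominance (OD) patterns stabilize a crystal of orientation pinwheels.
We work with their amplitude equations: six critical modes, equal wavelengths
of both maps, and no backreaction on the OD map. The crystal is obtained in
closed form. One $4\times4$ determinant locates its stability border at the
effective coupling $0.0427$. A sum of squares shows that for every effective
coupling of at least $0.12$ the crystal is, up to symmetry, the only ground
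state among all six-mode fields. All steps can be checked by hand.
\end{abstract}
\maketitle

Maps of orientation preference (OP) in the visual cortex of many mammals
contain pinwheels, points at which all preferred orientations meet \cite{BG}.
In simple models of development these defects annihilate in pairs and leave a
pattern of stripes \cite{WG}. Long-range interactions within the OP map can
prevent this decay \cite{Wolf}. Reichl, L\"owel and Wolf \cite{RLW} found a
second mechanism. If one eye dominates, ocular dominance (OD) domains form a
hexagonal array, and coupling to this array sustains a hexagonal pinwheel
crystal (hPWC). They reported that the hPWC is stable above an effective
coupling of about $0.042$ and is the ground state above about $0.12$. Their
analysis uses six complex amplitude equations with a four-index coupling
tensor, a transcendental equation for the phases, and a phase diagram of
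stripe, rhombic and hexagonal solutions. It was extended to other couplings in
Ref.~\cite{I}, whose supplement treats the present one, and was tested
numerically in Ref.~\cite{II}. We know of no earlier argument that excludes
every competing field.

Here we derive existence, stability and optimality of the hPWC in these
amplitude equations from a single quartic form. We do not have to write out
the equations, solve for phases, or follow any competing branch of solutions.
The model, the crystal and the approximate thresholds are those of
Ref.~\cite{RLW}. The tools are also known: the splitting of modes according to
symmetry \cite{GSS}, and Gram matrix representations of sums of squares
\cite{CLR} in their symmetry adapted form \cite{GP}. Our contribution is the
explicit identity to which they lead.

The OP map is a complex field $z(\mathbf{x})$ whose zeros are the pinwheels,
and the OD map is a real field $o(\mathbf{x})$. We choose units in which the
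common wavelength is $\Lambda=2\pi$. The field $z$ follows the gradient descent
of the energy
\begin{equation}\label{eq:E}
E=\left\langle |(1+\Delta)z|^2-r_z|z|^2+\tfrac12|z|^4
+\epsilon\,|\nabla o\cdot\nabla z|^4\right\rangle ,
\end{equation}
where $r_z>0$, $\epsilon\ge0$, and $\av{\cdot}$ is the spatial average. As in
the analytical part of Ref.~\cite{RLW}, the backreaction on the OD map is
neglected, so $o$ is a fixed background. If $o$ is constant or striped, the
plane wave $\sqrt{r_z}\,e^{ik\cdot\mathbf{x}}$ with $|k|=1$ and
$k\perp\nabla o$ attains the lower bound $-r_z^2/2$. Every periodic ground
state then has $|z|^2=r_z$ and is pinwheel-free. The remaining case is that of
OD hexagons, which occur at intermediate contralateral bias (the range
$\gamma^*<\gamma<\gamma_4^*$ of Ref.~\cite{RLW}).

We write wave vectors as complex numbers and put $\zeta=e^{i\pi/3}$ and
$\omega=\zeta^2$. Let $\theta_j$, $j=0,1,2$, be the scalar product of
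$\omega^j$ with $\mathbf{x}$, so that $\sum\theta_j=0$, and define
\begin{equation}
c_0=2\sum\cos\theta_j,\quad s_0=2\sum\sin\theta_j,\quad
c=2\sum\omega^j\cos\theta_j,\quad s=2\sum\omega^j\sin\theta_j .
\end{equation}
With a suitable origin the OD hexagons are $o=\delta-\mathcal{B}c_0$, with
constants $\delta$ and $\mathcal{B}$. The amplitude equations of
Ref.~\cite{RLW} are the gradient descent of $E$ on the space $V$ of six-mode
fields,
\begin{equation}\label{eq:amp}
z=\sum_{j=0}^5A_j\,e^{i\zeta^j\cdot\mathbf{x}},\qquad
\partial_tA_j=-\partial E/\partial\overline{A}_j .
\end{equation}
They contain the effective coupling $\eta=\epsilon\mathcal{B}^4$. From now on a
ground state is a global minimum of $E$ on $V$. A stationary solution is called
stable if all eigenvalues of the linearization of \refeqn{eq:amp} are negative,
apart from one zero due to the symmetry $z\to e^{i\varphi}z$. We prove the
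following statements.

{\it
(1) For every $\eta\ge0$ the hPWC
\begin{equation}\label{eq:hpwc}
z_h=2\mathcal{A}\sum_{j=0}^2\omega^j\cos\left(\theta_j-\frac d2\right),\qquad
d=\arccos\frac5{13},\qquad
\mathcal{A}^2=\frac{r_z}{9+\frac{2889}{52}\eta}
\end{equation}
is a stationary solution of \refeqn{eq:amp}.

(2) It is unstable for $\eta<\eta_s$ and stable for $\eta>\eta_s$, where
$3\eta_s/4$ is the positive root of the cubic in \refeqn{eq:det} and
$0.0426<\eta_s<0.0428$.

(3) There is a number $\eta_g$ with $0.114<\eta_g\le0.12$ such that $z_h$ is a
ground state exactly when $\eta\ge\eta_g$. For $\eta>\eta_g$, and for all
$\eta\ge0.12$, it is the only one up to $z\to e^{i\varphi}z$,
$z\to\overline z$ and $\mathbf{x}\to-\mathbf{x}$.

(4) For sufficiently small $\eta$ all ground states are pinwheel-free, and $E$
also has local minima on $V$ close to rhombic crystals, with
$2\sqrt3\approx3.5$ pinwheels per $\Lambda^2$.

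(5) The hPWC has $3\sqrt3\approx5.2$ pinwheels per $\Lambda^2$. Of its six
pinwheels per unit cell, three of equal charge lie at the OD extrema.
}

The constants $d\approx1.176$ and $2889/52\approx55.6$ agree with the numerical
values in Ref.~\cite{RLW}.

We first compute the energy. Put $\lambda=3\eta/4$ and
$Dz=-2\nabla c_0\cdot\nabla z$. On $V$ we have
\begin{equation}
E=-6r_zN+3K,\qquad N=\tfrac16\av{|z|^2},\qquad
K=\tfrac16\av{|z|^4}+\tfrac{\lambda}{36}\av{|Dz|^4}.
\end{equation}
With $H=9+\frac{963}{13}\lambda=r_z/\mathcal{A}^2$ this becomes
\begin{equation}\label{eq:EF}
E=-3r_z^2/H+3H\,(N-r_z/H)^2+3F,\qquad F=K-HN^2 .
\end{equation}
Statements (1)--(3) will be read off from the homogeneous quartic $F$.

The fields $c_0,\,is_0,\,c,\,\bar c,\,is,\,i\bar s$ have amplitudes
$A_j=\zeta^{mj}$ with $m=0,3,-2,2,1,-1$. They are an orthogonal basis of $V$ in
which the rotation by $60^\circ$ is diagonal. We write
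\begin{equation}
z=\alpha c_0+\beta s_0+a_+c+a_-\bar c+b_+s+b_-\bar s
\end{equation}
and sort the terms of $|z|^2$ by their behavior under this rotation,
\begin{align}\label{eq:zz}
|z|^2={}&\left(n_1c_0^2+n_2s_0^2+n_3|c|^2+n_4|s|^2\right)
+\left(\kappa\,c_0s_0+2\re(\sigma c\bar s)\right)\nonumber\\
&+2\re\left(p_1c^2+p_2s^2+p_3c_0\bar c+p_4s_0\bar s\right)
+2\re\left(q_1cs+q_2c_0\bar s+q_3s_0\bar c\right).
\end{align}
Here $N=n_1+n_2+n_3+n_4$ and
\begin{align}
n&=\left(|\alpha|^2,\ |\beta|^2,\ |a_+|^2+|a_-|^2,\ |b_+|^2+|b_-|^2\right),
\nonumber\\
\kappa&=2\re(\alpha\bar\beta),\qquad \sigma=a_+\bar b_++\bar a_-b_-,\nonumber\\
p&=\left(a_+\bar a_-,\ b_+\bar b_-,\ \alpha\bar a_++\bar\alpha a_-,\
\beta\bar b_++\bar\beta b_-\right),\nonumber\\
q&=\left(a_+\bar b_-+\bar a_-b_+,\ \alpha\bar b_++\bar\alpha b_-,\
\beta\bar a_++\bar\beta a_-\right).
\end{align}
The operator $D$ is real and commutes with the rotation. Hence $|Dz|^2$ has the
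same expansion in $C_0=Dc_0$, $S_0=Ds_0$, $C=Dc$ and $S=Ds$. The four brackets
in \refeqn{eq:zz} and the conjugates of the last two belong to six different
eigenvalues of the rotation, so they are orthogonal. This gives
\begin{align}\label{eq:K}
K={}&n^TG_nn+2p^\dagger G_pp+2q^\dagger G_qq+(5+448\lambda)\kappa^2
-(4+56\lambda)\kappa\,\re\sigma\nonumber\\
&+(8+46\lambda)|\sigma|^2+(4+68\lambda)(\im\sigma)^2
\end{align}
with the Gram matrices
\begin{align}
G_n&=\begin{pmatrix}
15+2584\lambda&5+448\lambda&3+412\lambda&5+256\lambda\\
\cdot&15+144\lambda&5+46\lambda&3+66\lambda\\
\cdot&\cdot&9+79\lambda&5+40\lambda\\
\cdot&\cdot&\cdot&9+99\lambda\end{pmatrix},\nonumber\\
G_p&=\begin{pmatrix}
9+79\lambda&-1-17\lambda&-3-98\lambda&-1-2\lambda\\
\cdot&9+99\lambda&-1+82\lambda&-3+18\lambda\\
\cdot&\cdot&3+412\lambda&-1-14\lambda\\
\cdot&\cdot&\cdot&3+66\lambda\end{pmatrix},\nonumber\\
G_q&=\begin{pmatrix}
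5+40\lambda&-1+82\lambda&-1-2\lambda\\
\cdot&5+256\lambda&-1-14\lambda\\
\cdot&\cdot&5+46\lambda\end{pmatrix}.
\end{align}
Throughout, dots stand for entries fixed by symmetry of the matrix.

The numbers are obtained as follows. Each entry is a moment
\begin{equation}
[f_1f_2f_3f_4]=\tfrac16\av{f_1f_2f_3f_4}
+\tfrac{\lambda}{36}\av{Df_1\,Df_2\,Df_3\,Df_4}
\end{equation}
of four fields from $c_0,s_0,c,\bar c,s,\bar s$. In the first average the
$\theta_j$ may be treated as independent, because four unit vectors sum to zero
only in opposite pairs. For the moments that occur here, the constant term is
therefore six times the number of splittings into two conjugate pairs, minus
$3$ for four cosine or four sine fields, and minus $1$ for two of each. For the
second average, $Dz$ has the Fourier coefficients
\begin{equation}\label{eq:D}
\begin{array}{c|cccc}
k&0&\zeta^j&\zeta^j+\zeta^{j+1}&2\zeta^j\\ \hline
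\widehat{Dz}(k)\ &\ -2\sum_lA_l\ &\ -A_{j-1}-A_{j+1}\ &\ A_j+A_{j+1}\ &\ 2A_j
\end{array}
\end{equation}
and multiplying two such sums gives Table~\ref{tab}. Under $k\to\zeta k$ the
rows of one group acquire a common phase, and under $k\to\bar k$ they are
conjugated. For two rows $f,g$ of one group, Parseval's formula thus reads
$\av{f\bar g}=\sum_k\nu_k\re\big(\hat f(k)\overline{\hat g(k)}\big)$, summed
over the nine columns. For example,
$\frac1{36}\av{|CS|^2}=\frac16(16+2\cdot16+3+2\cdot28+121+12)=40$.
The three groups give the upper left $2\times2$ block of $G_n$, and $G_p$, and
$G_q$. All other moments in \refeqn{eq:K} are among these after reordering the
factors.

\begin{table}[t]
\caption{Fourier coefficients of products of the fields in \refeqn{eq:D}. Each
wave vector $k$ represents $\nu_k$ vectors related by rotation and reflection.}
\label{tab}
\[
\begin{array}{c|ccccccccc}
k&\ 4\ &3+\zeta&2+2\zeta&\ 3\ &2+\zeta&2&1+\zeta&1&0\\
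\nu_k&6&12&6&6&12&6&6&6&1\\ \hline
C_0^2&4&8&12&0&-8&-52&-48&48&216\\
-S_0^2&4&0&-8&8&-8&12&8&0&-48\\ \hline
C^2&4&4-4\zeta&-9\zeta&6&6-10\zeta&11&0&6&0\\
-S^2&4&4+4\zeta&11\zeta&2&2-2\zeta&3&4\zeta&18&0\\
C_0\bar C&4&4+2\zeta&6\zeta&0&-6+2\zeta&-34&-24\zeta&-24&0\\
-S_0\bar S&4&4-2\zeta&-4\zeta&2&-4-2\zeta&-12&10\zeta&6&0\\ \hline
iCS&4&4&2-\zeta&0&-4-2\zeta&-11&-4+2\zeta&0&0\\
iC_0\bar S&4&8-2\zeta&12-6\zeta&0&-6+2\zeta&-26&-24+12\zeta&12&0\\
iS_0\bar C&4&2\zeta&-8+4\zeta&6&-8+6\zeta&4&4-2\zeta&6&0
\end{array}
\]
\end{table}

Subtracting $HN^2$ from \refeqn{eq:K} and using
$\frac{963}{13}=79-\frac{64}{13}$, we obtain
\begin{equation}\label{eq:F}
F=\tfrac{4\lambda}{13}(4N-13n_4)^2+(4+68\lambda)(\im\sigma)^2
+(5+448\lambda)\kappa^2+R,
\end{equation}
where
\begin{align}\label{eq:R}
R={}&2p^\dagger G_pp+2q^\dagger G_qq+(8+46\lambda)(|\sigma|^2-n_3n_4)
-(4+56\lambda)\kappa\,\re\sigma\nonumber\\
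&+n_1\{(6+2505\lambda)n_1+(738\lambda-8)n_2+(666\lambda-12)n_3
+(386\lambda-8)n_4\}\nonumber\\
&+n_2\{(6+65\lambda)n_2-(8+66\lambda)n_3-(12-6\lambda)n_4\}.
\end{align}

Existence of the hPWC follows at once. On the subspace $V_1$ of fields $ac+bs$
we have $R=\kappa=0$, so
\begin{equation}\label{eq:plane}
F(ac+bs)=\tfrac{4\lambda}{13}\left(4|a|^2-9|b|^2\right)^2
+(4+68\lambda)\left(\im a\bar b\right)^2 .
\end{equation}
Both squares vanish on the multiples of $Z=3c+2s$. The rotation by $120^\circ$,
combined with a phase shift, is a symmetry of $F$ whose fixed space is exactly
$V_1$. The gradient of $F$ at a point of $V_1$ therefore lies in $V_1$, and so
it vanishes on $\mathbb{C}Z$. By \refeqn{eq:EF} the multiple
$\mathcal{A}Z/\sqrt{13}$, which has $N=r_z/H$, is stationary. It equals $z_h$
because $\tan(d/2)=2/3$. This proves (1).

Stability is decided by the Hessian of $F$ at $Z$ transverse to $\mathbb{C}Z$,
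since the square in \refeqn{eq:EF} controls the overall amplitude. By the same
symmetry this Hessian does not mix $V_1$ with its orthogonal complement. Within
$V_1$ it is transversally positive for $\lambda>0$ by \refeqn{eq:plane}. For
$\xi=\alpha c_0+\beta s_0+a_-\bar c+b_-\bar s$ in the complement, the quadratic
part of $F(Z+\xi)$ is
\begin{equation}
4[Z\bar Z\xi\bar\xi]+2\re[\bar Z\bar Z\xi\xi]-26HN(\xi)=2v^\dagger Mv,
\qquad v=(\alpha,\beta,\bar a_-,\bar b_-).
\end{equation}
The moments above give
\begin{equation}
M=\begin{pmatrix}
-23+8501\lambda&-24-336\lambda&-31-554\lambda&-12+984\lambda\\
\cdot&-3+393\lambda&-12-24\lambda&-21+54\lambda\\
\cdot&\cdot&85+779\lambda&48+276\lambda\\
\cdot&\cdot&\cdot&45+549\lambda\end{pmatrix},
\end{equation}
\begin{equation}\label{eq:det}
\det M=81\lambda\left(7197859035\lambda^3+1338688182\lambda^2
+23312012\lambda-2353832\right).
\end{equation}
The cubic increases for $\lambda\ge0$ and changes sign at a point $\lambda_s$
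between $0.0320$ and $0.0321$. The signature of $M$ is thus constant on
$(0,\lambda_s)$ and on $(\lambda_s,\infty)$. For $0\le\lambda<\lambda_s$ there
is a negative eigenvalue, because $M_{11}<0$ at and near $\lambda=0$. For
$\lambda>\lambda_s$ the matrix is positive definite, because at $\lambda=0.1$
Gaussian elimination gives the positive pivots $827.1$, $32.3$, $141.0$, $44.2$
(rounded). This proves (2).

We turn to the ground state. By \refeqn{eq:EF} and homogeneity, $z_h$ is a
ground state exactly when $F\ge0$ on $V$. In that case the ground states are
the zeros of $F$ with $N=r_z/H$. We show that $R$ is a sum of squares for
$\lambda\ge0.09$, that is, for $\eta\ge0.12$. Introduce
\begin{equation}
w=\left(\alpha^2,\ \beta^2,\ a_+a_-,\ b_+b_-\right),\qquad
y=\left(\alpha\bar a_+-\bar\alpha a_-,\ \beta\bar b_+-\bar\beta b_-\right).
\end{equation}
Multiplying out verifies $n_1^2=|w_1|^2$, $n_2^2=|w_2|^2$ and
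\begin{align}
n_3n_4&=|\sigma|^2+|q_1|^2-4\re w_3\bar w_4,&
2n_1n_3&=|p_3|^2+|y_1|^2,\nonumber\\
n_2n_3&=|q_3|^2-2\re w_2\bar w_3,&
\kappa\,\re\sigma&=\re(y_1\bar y_2+q_2\bar q_3),\nonumber\\
n_2n_4&=|p_4|^2-2\re w_2\bar w_4 .
\end{align}
We substitute these identities in \refeqn{eq:R} and add
\begin{align}
0={}&t_1\left(|w_3|^2-|p_1|^2\right)+t_2\left(|w_4|^2-|p_2|^2\right)
+t_3\left(|y_2|^2-|p_4|^2+4\re w_2\bar w_4\right)\nonumber\\
&+t_4\left(|q_2|^2-2\re w_1\bar w_4-n_1n_4\right),
\end{align}
in which each bracket vanishes identically. The result is
\begin{equation}\label{eq:sos}
R=p^\dagger M_pp+q^\dagger M_qq+w^\dagger M_ww+y^\dagger M_yy
+(738\lambda-8)n_1n_2+(386\lambda-8-t_4)n_1n_4
\end{equation}
with
\begin{align}
M_p&=2G_p+\mathrm{diag}\left(-t_1,\ -t_2,\ 333\lambda-6,\
6\lambda-12-t_3\right),\nonumber\\
M_q&=\begin{pmatrix}
2+34\lambda&-2+164\lambda&-2-4\lambda\\
\cdot&10+512\lambda+t_4&-4-56\lambda\\
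\cdot&\cdot&2+26\lambda\end{pmatrix},\qquad
M_y=\begin{pmatrix}333\lambda-6&-2-28\lambda\\ \cdot&t_3\end{pmatrix},
\nonumber\\
M_w&=\begin{pmatrix}
6+2505\lambda&0&0&-t_4\\
\cdot&6+65\lambda&8+66\lambda&12-6\lambda+2t_3\\
\cdot&\cdot&t_1&16+92\lambda\\
\cdot&\cdot&\cdot&t_2\end{pmatrix}.
\end{align}
Now choose
\begin{equation}
(t_1,t_2,t_3,t_4)=(22,\ 28.2,\ 1,\ 0)+(\lambda-0.09)\,(110,\ 140,\ 30,\ 386).
\end{equation}
The last two coefficients in \refeqn{eq:sos} are then positive for
$\lambda\ge0.09$. Each of the four matrices has the form
$M^{(0)}+(\lambda-0.09)M^{(1)}$ with constant rational matrices. Their pivots,
in the natural order and rounded, are
\begin{equation}
\begin{array}{c|l|l}
&\ M^{(0)}&\ M^{(1)}\\ \hline
M_p\ &\ 10.22,\ 5.11,\ 49.23,\ 0.150\ &\ 48,\ 33.92,\ 337.99,\ 61.17\\
M_q\ &\ 5.06,\ 23.90,\ 2.84&\ 34,\ 106.94,\ 12.93\\
M_w\ &\ 231.45,\ 11.85,\ 5.60,\ 0.176\ &\ 2505,\ 65,\ 42.98,\ 3.52\\
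M_y\ &\ 23.97,\ 0.148&\ 333,\ 27.65
\end{array}
\end{equation}
All are positive. Hence for every $\lambda\ge0.09$ the four matrices are
positive definite and $F\ge0$. If $F=0$, then $w=0$ and $q_1=0$. This forces
$\alpha=\beta=0$ and either $a_-=b_-=0$ or $a_+=b_+=0$, so $z$ or $\bar z$ lies
in $V_1$. By \refeqn{eq:plane} it is a multiple of $3c\pm2s$, and the two signs
are exchanged by $\mathbf{x}\to-\mathbf{x}$.

A single trial field bounds the transition from below. For
$z=c_0+7is_0+11(c+\bar c)+9i(s+\bar s)$ we have $n=(1,49,242,162)$,
$p=(121,81,22,126)$, and $q$, $\kappa$, $\sigma$ vanish. Thus $N=454$ and
$K=1568088+18613328\lambda$, which gives $F<0$ for $\lambda\le0.0855$, that is,
for $\eta\le0.114$. Since $F$ is affine in $\lambda$, the couplings for which
$F\ge0$ on $V$ form a closed interval. This interval is $[\lambda_g,\infty)$
with $0.0855<\lambda_g\le0.09$. For $\lambda_g<\lambda<0.09$ the form $F$ is a
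positive combination of the nonnegative forms at $\lambda_g$ and at $0.09$, so
it has no additional zeros. This proves (3).

Weak coupling needs only continuity. The minimum of $E$ along a ray is
$-3r_z^2N^2/K$, so it suffices to minimize $K$ on the sphere $\av{|z|^2}=1$. At
$\eta=0$ the global minima have $|z|\equiv1$. By compactness, the global minima
for small $\eta$ have no zeros. To find the rhombic minima, put
$m_j=|A_{2j}|^2+|A_{2j+3}|^2$ and $u_j=2A_{2j}A_{2j+3}$ for $j=0,1,2$, with
indices modulo $6$. Then $|u_j|\le m_j$, and on the sphere
\begin{equation}
\av{|z|^4}=2-\sum m_j^2-\tfrac12\sum|u_j|^2+\Big|\sum u_j\Big|^2 .
\end{equation}
The rhombic crystals
$e^{i\varphi}\{\cos(\theta_0+\psi_0)+i\cos(\theta_1+\psi_1)\}$ form the compact
set on which $m_2=0$, $u_0=-u_1$ and $|u_0|=\frac12$. Near this set, with
$\chi=\arg(-u_0/u_1)$, the difference $\av{|z|^4}-\frac54$ equals
\begin{equation}
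\tfrac32m_2+\tfrac12\left(m_0-|u_0|+m_1-|u_1|\right)
+\tfrac14(m_0-m_1)^2+\tfrac14\chi^2
\end{equation}
times a factor tending to one. It is thus positive on the boundary of a small
neighborhood of the set, and for small $\eta$ the minimum of $K$ over this
neighborhood is interior. Each rhombic crystal has four simple zeros per unit
cell, and so does every nearby field. The cell has area $2\Lambda^2/\sqrt3$,
which gives (4).

It remains to find the layout of the hPWC. Put $\phi_j=\theta_j-d/2$, so that
$\sum\phi_j=-3d/2$. The field $z_h$ vanishes exactly where
$\cos\phi_0=\cos\phi_1=\cos\phi_2$, that is, where the $\phi_j$ agree up to
sign modulo $2\pi$. If all three agree, then
$\theta_0=\theta_1=\theta_2\in\{0,\pm2\pi/3\}$, and these are the three OD
extrema in the cell. Otherwise two of them equal $-3d/2$ and the third equals
$3d/2$, which gives three more points. The Jacobian of $z_h$ is a positive
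multiple of $\sum_{j<l}\sin\phi_j\sin\phi_l$. Since $\sin(3d/2)\ne0$, it is
positive at the first three points and negative at the other three. All six
zeros are therefore simple, with the charges and the density stated in (5).

In the amplitude equations, OD hexagons thus turn an unstable pinwheel crystal
first into a stable state and then into the unique ground state. The proof is
short because $F$ is affine in the coupling and splits into blocks of size at
most four. One identity then compares the hPWC with all six-mode fields at all
$\eta\ge0.12$. For the same reason it does not follow the metastable rhombic
branch beyond weak coupling, and we have not rederived the couplings $0.033$
and $0.065$ at which Ref.~\cite{RLW} finds that this branch distorts and loses
stability. Perturbations outside $V$ and a finite backreaction, which were
studied by simulation in Refs.~\cite{RLW,II}, are also outside our statements.

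\end{document}
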